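# Ordered Loss Approach for Distributed Convex Learning: Nearly Optimal Upload Bounds Independent of the Number of Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how many uploads are needed to minimize a sum of convex losses when many workers use ordered transmissions. Suppose the global minimum exceeds the sum of the local minima by at most Γ. On a compact convex domain in dimension d, with an ideal ordering channel, objective error ε is reached with Õ(d(1+Γ/ε)²) uploads. The bound does not depend on the number of workers M, and it requires no smoothness, Lipschitz or variance assumption. For losses with a convex square root, such as least squares, it improves to Õ(d(1+Γ/ε)). The method orders the workers by random timers whose rates are their current losses. When M exceeds these bounds, no ordered protocol improves on them in the worst case beyond logarithmic factors, even with messages of unlimited size. Deterministic ordering, deterministic censoring and randomized polling by the server can each require Ω(M) uploads in dimension one.**

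***Index Terms*—communication complexity, convex optimization, distributed learning, ordered transmissions.**

## I. Introduction

This paper studies how many worker-to-server transmissions, or uploads, are needed to solve

$$\min_{\theta\in\Theta}\mathcal L(\theta)\quad\text{with}\quad \mathcal L(\theta)\triangleq\sum_{m=1}^M\mathcal L_m(\theta),\tag{1}$$

where $\Theta\subseteq\mathbb R^d$ is convex and the convex loss $\mathcal L_m$ is known only to worker $m$. Each worker also knows a number $c_m\le\inf_\Theta\mathcal L_m$. We write

$$f_m\triangleq\mathcal L_m-c_m\ge0,\qquad F\triangleq\sum_m f_m,\qquad F^*\triangleq\min_\Theta F.\tag{2}$$

If $c_m$ is the local minimum, which can be computed without communication, then $F^*$ is a standard measure of data heterogeneity in federated learning [2]. If the losses are nonnegative and $c_m=0$, then $F^*$ is the optimal training loss.

Many methods reduce the number of uploads. Censoring [3] suppresses gradients that have changed little. Variance reduction attains nearly optimal finite-sum rates, which include one contact with every worker [4]. Client sampling, including sampling by gradient norm [5] or loss value [6], can leave workers silent, but its guarantees depend polynomially on smoothness, variance or gradient bounds.

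Ordered transmissions were introduced for detection in [7]. Each worker sets a timer from its own data, so that informative workers are heard first. Chen, Sadler and Blum [1] brought this idea to learning through the ordered gradient (OG) approach. They proved that OG retains the convergence order of gradient descent for smooth nonconvex objectives. In linear regression experiments, they found it especially effective with many workers holding similar data. How much ordering can save in that regime was left unquantified.

We answer this question for convex losses. Let $\Gamma\ge F^*$ be known, let $\varepsilon$ be the target error, and put $r\triangleq1+\Gamma/\varepsilon$. Suppose $\Theta$ is compact and $\mathcal L$ varies over it by at most $B\ge\varepsilon$. We develop an *ordered loss* (OL) approach that reaches error $\varepsilon$ with probability $9/10$ using

$$O\big(d\ln(2B/\varepsilon)+d\,r^q\ln(2dr)\big)\tag{3}$$

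uploads in expectation. Here $q=2$ in general, and $q=1$ if every $\sqrt{f_m}$ is convex. We prove a worst-case lower bound of $\Omega(\min\{M,dr^q\})$ for all ordered protocols. We also show that both randomness and self-selection by the workers are needed to remove $M$. In particular, OG itself can require more than $M/2$ uploads when $d=1$ and $r$ is constant.

With $c_m=0$ and $F^*>0$, OL gives relative error $\delta$ from $\tilde O(d/\delta^q)$ uploads. The closest results we know treat particular losses.

- Sparsifiers with $\tilde O(d/\delta^2)$ terms exist for $\ell_1$ regression [8] and for generalized linear models with symmetric losses satisfying growth conditions [9]. A sparsifier must preserve the whole objective, and this rules out a general theorem of that kind. It needs $\Omega(d^{s/2})$ terms for $\ell_s$ losses with $s>2$, and exponentially many for some asymmetric convex losses (see [9]). Logistic regression has no small coresets in general [10].
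- In the blackboard model, which counts bits and has no timers, [11] obtains the analogous orders $d/\delta^2$ and $d/\delta$ for $\ell_1$ and $\ell_2$ regression, plus a term linear in $M$. Its general convex protocol has cost proportional to $Md^2$.

OL attains the $\ell_1$ order for every nonnegative convex loss. It attains the $\ell_2$ order for a class that includes the squared hinge loss, the exponential loss and all $\ell_s^s$ losses with $s\ge2$.

Several ingredients come from earlier work. Sampling violated constraints or large residuals appears in [12], [13], and truncated linear models of nonnegative losses appear in [14]. Exponential weights over log-concave densities are analyzed in [15], [16]. The method of [17] queries the centroid of such a density and uses a Lipschitz bound to control each update. Our key step, Lemma 2, guarantees progress for every uploaded vector, however large. Combined with the timers, it removes the need for bounds on individual workers.

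Section II describes OL, and Section III proves the upper and lower bounds. Section IV specializes to linear regression, and Section V concludes. We write $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $\|v\|_{A}^2=v^\top Av$. Relative entropy is denoted by $\mathrm{KL}$, and $U$ is the number of uploads. The notation $\tilde O$ hides logarithms of $d$, $r$ and $B/\varepsilon$, and never a function of $M$.

## II. Ordered Loss Approach

The algorithm has two versions, indexed by $p\in\{1,2\}$. We set $q=2/p$.

*Assumption 1:* The set $\Theta$ is closed and convex with nonempty interior. Each $f_m:\Theta\to[0,\infty)$ is such that $f_m^{1/p}$ is convex, and $F$ has a minimizer $\theta^*$.

The server maintains a log-concave probability density $\pi_k$ on $\Theta$. At iteration $k$ it broadcasts the mean $\theta^k$ of $\pi_k$, which is an interior point of $\Theta$. Worker $m$ starts an independent exponential timer with rate $f_m(\theta^k)$. A timer with rate zero never expires. The first worker whose timer expires uploads

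$$u^k=g/f_m(\theta^k),\qquad g\in\partial f_m(\theta^k),\tag{4}$$

and all other timers are cancelled. The server then sets

$$\ell_k(\theta)=\Big(1+\tfrac1p(u^k)^\top(\theta-\theta^k)\Big)_+^p,\qquad \pi_{k+1}\propto\pi_k\,e^{-\eta\ell_k}.\tag{5}$$

Since $\ell_k$ is convex, $\pi_{k+1}$ is log-concave. The subgradient inequality for the nonnegative convex function $f_m^{1/p}$ gives

$$0\le\ell_k(\theta)\le f_m(\theta)/f_m(\theta^k)\quad\text{for all }\theta\in\Theta.\tag{6}$$

Before measuring the progress made by (5), we recall some standard facts.

*Lemma 1 ([18, Sec. 5]):* Let $X$ be a nonconstant affine function of a random vector with a log-concave density, and let $\sigma^2$ be its variance. Then $y\mapsto\mathbb P(X>y)$ is log-concave, $\mathbb P(X>\mathbb EX)\ge1/e$, and the density of $X$ is at most $1/\sigma$.

The middle statement is Grünbaum's inequality. The next lemma is a version of it for the soft cuts in (5).

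*Lemma 2:* Let $\theta$ have a log-concave density with mean $\mu$ and covariance $\Sigma$, and let $u\in\mathbb R^d$.

(a) If $\eta>0$ and $\|z-\mu\|_{\Sigma^{-1}}\le\rho\le1/16$, then

$$\mathbb E\exp\big(-\eta(1+u^\top(\theta-z))_+\big)\le\exp\Big(-\frac{\eta}{e^\eta+16\rho}\Big).\tag{7}$$

(b) If $\eta=1/20$, then

$$\mathbb E\exp\big(-\eta(1+\tfrac12u^\top(\theta-\mu))_+^2\big)\le e^{-\eta}.\tag{8}$$

*Proof:* Both claims are immediate for $u=0$, so let $u\ne0$.

We first derive two inequalities familiar from reliability theory [19]. Let $V>0$ have mean $\nu$ and a log-concave survival function $G$. Then $G(s+t)\le G(s)G(t)$. For smooth increasing $\phi$ with $\phi(0)=0$, it follows that

$$\int_0^\infty\phi\,G=\int_0^\infty\!\!\int_0^\infty\phi'(s)G(s+t)\,dt\,ds\le\nu\int_0^\infty\phi'G.$$

The choices $\phi(s)=1-e^{-\lambda s}$ and $\phi(s)=s^j$ yield

$$\mathbb Ee^{-\lambda V}\le\frac1{1+\lambda\nu},\qquad \mathbb EV^{j+1}\le(j+1)\,\nu\,\mathbb EV^j.\tag{9}$$

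(a) Let $X=1+u^\top(\theta-z)$ have standard deviation $\sigma$ and survival function $S$, and put $w=\mathbb EX_+$. By Cauchy–Schwarz, $\mathbb EX\ge1-\rho\sigma$. The density bound in Lemma 1 gives $\mathbb E|X-\mathbb EX|\ge\sigma/4$. Hence

$$w\ge\mathbb E(X-\mathbb EX)_+-\rho\sigma\ge\sigma/16.\tag{10}$$

Write $S(0)=e^{-a}$ with $0\le a<\infty$. We claim that

$$\mathbb EX\le(1-a)e^aw.\tag{11}$$

This is an equality if $a=0$. If $a>0$, a tangent to the concave function $\ln S$ at zero gives $S(y)\le e^{-a-\lambda y}$ for all $y$. Here $\lambda>0$, because $S(-\infty)=1$. Therefore $w\le e^{-a}/\lambda$, and

$$\mathbb EX_-\ge\int_0^{a/\lambda}(1-e^{-a+\lambda y})\,dy=\frac{a-1+e^{-a}}\lambda\ge(a-1+e^{-a})e^aw.$$

Subtracting this from $w$ proves (11). By (10) and (11),

$$\frac1w\le\frac{\mathbb EX+\rho\sigma}{w}\le(1-a)e^a+16\rho.$$

Now apply (9) to $X$ conditioned on $X>0$, which has mean $e^aw$. We obtain

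$$1-\mathbb Ee^{-\eta X_+}\ge\frac{\eta}{1/w+\eta e^a}\ge\frac{\eta}{(1+\eta-a)e^a+16\rho}\ge\frac\eta{e^\eta+16\rho}.$$

The last step uses $1+x\le e^x$, and a second use of that inequality gives (7).

(b) Let $X=u^\top(\theta-\mu)/2$ and $\varphi(x)=\exp(-\eta(1+x)_+^2)$. Let $V$ be $X$ conditioned on $X>0$, and let $\nu=\mathbb EV$.

If $\nu\ge1$, then Lemma 1, (9) and $(1+V)^2\ge1+2V$ give

$$1-\mathbb E\varphi(X)\ge\frac1e\Big(1-\frac{e^{-\eta}}{1+2\eta}\Big)>0.049>1-e^{-\eta}.$$

If $\nu<1$, put $h(x)=1-2\eta x-e^\eta\varphi(x)$. Since $\mathbb EX=0$, it suffices to show $\mathbb Eh(X)\ge0$. On $(-\infty,0]$ the function $\varphi$ is concave and lies below its tangent at zero, so $h\ge0$ there. For $x>0$, the bound $e^{-t}\le1-t+t^2/2$ gives

$$h(x)\ge\eta x^2-\eta^2(2x^2+2x^3+x^4/2).$$

By (9), $\mathbb EV^3\le3\,\mathbb EV^2$ and $\mathbb EV^4\le12\,\mathbb EV^2$. Thus $\mathbb Eh(V)\ge\eta(1-14\eta)\mathbb EV^2\ge0$. ∎

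A parameter with a small loss causes a long silence. The output therefore weights each iterate by the time for which it was in force. The procedure is given in Algorithm 1.

---

**Algorithm 1** OL.

**Input:** A log-concave density $\pi_1$ on $\Theta$, a rate $\eta$, and a horizon $T$.
**Initialize:** $t=0$.

1. **for** $k=1,2,\dots$ **do**
2. &emsp;Server broadcasts the mean $\theta^k$ of $\pi_k$.
3. &emsp;Each worker $m$ starts an exponential timer with rate $f_m(\theta^k)$.
4. &emsp;Let $\Delta_k$ be the smaller of the earliest timer and $T-t$. Set $t=t+\Delta_k$.
5. &emsp;If $t=T$, stop and output $\hat\theta=t^{-1}\sum_{i\le k}\Delta_i\theta^i$.
6. &emsp;The earliest worker uploads (4), and the server applies (5).
7. **end for**

---

As in the analysis of [1], the channel is ideal: the server can cancel the remaining timers after hearing a transmission. The unit of time is arbitrary. Every worker evaluates its loss at every broadcast, but only one computes a subgradient. There are $U+1$ broadcasts in total.

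We state the results for exact means. Means of log-concave densities can be approximated in polynomial time by sampling [18], and for $p=1$ the parameter $\rho$ in (7) quantifies the effect of such an approximation.

## III. Convergence and Communication Analysis

### A. Upper bounds

For $p=1$, let $\eta>0$ be arbitrary and set $\kappa=e^\eta$. For $p=2$, fix $\eta=1/20$ and set $\kappa=1$. A single inequality controls both the error and the communication.

*Theorem 1:* Under Assumption 1, OL stops almost surely. For every distribution $Q$ on $\Theta$,

$$T\,\mathbb EF(\hat\theta)\le\mathbb EU\le\kappa\Big(T\,\mathbb E_QF+\frac{\mathrm{KL}(Q\|\pi_1)}\eta\Big).\tag{12}$$

*Proof:* Let $A_k$ indicate that iteration $k$ ends with an upload, and set $A_k=\Delta_k=0$ after termination. Condition on the past at the start of iteration $k$. Worker $m$ uploads with probability

$$\int_0^{T-t}f_m(\theta^k)e^{-sF(\theta^k)}ds=f_m(\theta^k)\,\mathbb E[\Delta_k\mid\text{past}].$$

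Summing over $m$, and using (6) for the second relation, gives

$$\mathbb EA_k=\mathbb E[F(\theta^k)\Delta_k],\qquad \mathbb E[A_k\ell_k(\theta)]\le F(\theta)\,\mathbb E\Delta_k\tag{13}$$

for every fixed $\theta\in\Theta$.

Put $U_n=\sum_{k\le n}A_k$ and $V_n=\eta\sum_{k\le n}A_k\ell_k$. The quantity $\mathbb E_{\pi_1}e^{-V_n}$ is the product of the normalizing constants in (5). By Lemma 2 with $\rho=0$, it is at most $e^{-\eta U_n/\kappa}$. Jensen's inequality then gives, on every sample path,

$$\eta U_n/\kappa\le-\ln\mathbb E_{\pi_1}e^{-V_n}\le\mathbb E_QV_n+\mathrm{KL}(Q\|\pi_1).$$

Taking expectations and applying (13), we find

$$\mathbb EU_n\le\kappa\Big(\mathbb E_QF\cdot\mathbb E\sum_{k\le n}\Delta_k+\frac{\mathrm{KL}(Q\|\pi_1)}\eta\Big).\tag{14}$$

Since $\sum_k\Delta_k\le T$, monotone convergence proves the right inequality in (12). That bound is finite when $Q$ is $\pi_1$ conditioned on a small interior ball, so OL stops almost surely. Finally, (13) and convexity give $\mathbb EU=\mathbb E\sum_kF(\theta^k)\Delta_k\ge T\,\mathbb EF(\hat\theta)$. ∎

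*Corollary 1:* Let Assumption 1 hold and let $F^*\le\Gamma$. Suppose that, for some $D>0$, a distribution $Q$ satisfies

$$\mathbb E_QF\le F^*+\varepsilon/4,\qquad\mathrm{KL}(Q\|\pi_1)\le D.\tag{15}$$

Take $\eta=\ln(1+\frac1{2r})$ if $p=1$, and take $T=4D/(\eta\varepsilon)$ for either $p$. Then

$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\varepsilon,\qquad\mathbb EU\le80\,D\,r^q.\tag{16}$$

Condition (15) holds in each of the following cases.

(a) $\Theta$ is compact, $F\le F^*+B$ on $\Theta$ with $B\ge\varepsilon$, $\pi_1$ is uniform, and $D=d\ln(4B/\varepsilon)$.

(b) $\Theta=\mathbb R^d$, $\|\theta^*\|\le R$ with $R>0$, and $F(\theta^*+v)\le F^*+\frac12v^\top Hv$ for all $v$, where $H\succeq0$. Here $D\ge\ln\det(I+2R^2H/\varepsilon)$ and $\pi_1=\mathcal N(0,(R^2/D)I)$.

*Proof:* The right side of (12) is at most $T\kappa(F^*+\varepsilon/2)$. Since $\kappa\le1+\frac1{2r}$ and $F^*+\varepsilon\le r\varepsilon$, this is at most $T(F^*+\varepsilon)\le4Dr/\eta$. We have $1/\eta\le3r$ for $p=1$ and $1/\eta=20$ for $p=2$, which proves (16).

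In case (a), let $Q$ be uniform on $(1-\gamma)\theta^*+\gamma\Theta$ with $\gamma=\varepsilon/(4B)$. Convexity and the ratio of volumes give (15).

In case (b), put $G=2R^2H/\varepsilon$ and $Q=\mathcal N(\theta^*,(R^2/D)(I+G)^{-1})$. Then $\mathrm{KL}(Q\|\pi_1)\le\frac12D+\frac12\ln\det(I+G)\le D$. Also,

$$\mathbb E_QF-F^*\le\frac\varepsilon{4D}\operatorname{tr}\big(G(I+G)^{-1}\big)\le\frac\varepsilon4,$$

because $x/(1+x)\le\ln(1+x)$. ∎

If the sum $\mathcal L$ is $L$-smooth, as in [1], case (b) applies with $D=d\ln(1+2LR^2/\varepsilon)$. If the spectrum of $H$ decays, $D$ is an effective dimension and can be much smaller than $d$.

For relative error, OL can be run with a fixed upload budget. The scale of the losses then enters only through a logarithm in that budget.

*Corollary 2:* Let Assumption 1 hold with $\Theta$ compact, $F^*>0$ and $F\le F^*+B$. Fix $\delta\in(0,1/120)$, take $\pi_1$ uniform, and take $\eta=\delta$ if $p=1$. Run OL with $T=\infty$ and output the time average after $n$ uploads, where

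$$n\ge\max\Big\{80,\ \frac d{\eta\delta}\ln\Big(1+\frac B{\delta F^*}\Big)\Big\}.$$

Then $F(\hat\theta)\le F^*/(1-120\delta)$ with probability at least $9/10$.

*Proof:* Let $\tau=\sum_{k\le n}\Delta_k$. Use (14) with $Q$ as in case (a) and $\gamma=\delta F^*/(B+\delta F^*)$. This gives $(1-\delta)n\le(1+\delta)F^*\mathbb E\tau+\delta n$, so $F^*\mathbb E\tau\ge(1-3\delta)n$.

The variable $W=\sum_{k\le n}F(\theta^k)\Delta_k$ is a sum of $n$ independent unit exponentials, and $W\ge F^*\tau$. By the Markov and Chebyshev inequalities, each of the events $W-F^*\tau>60\delta n$ and $W<n/2$ has probability at most $1/20$. Outside them, $F^*/F(\hat\theta)\ge F^*\tau/W\ge1-120\delta$. ∎

In Corollary 1, the factor $\ln(B/\varepsilon)$ multiplies $r^q$. A preliminary stage, which learns the shape of a sublevel set, makes this cost additive.

*Theorem 2:* Let Assumption 1 hold with $\Theta$ compact, $F^*\le\Gamma$ and $F\le F^*+B$, where $\Gamma$ and $B\ge\varepsilon$ are known. A two-stage version of OL reaches error at most $\varepsilon$ with probability at least $9/10$, and satisfies

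$$\mathbb EU\le C\big(d\ln(2B/\varepsilon)+d\,r^q\ln(2dr)\big)$$

for a universal constant $C$. Each upload is one vector in $\mathbb R^d$ and at most one index in $\{1,\dots,2d\}$.

*Proof:* It suffices to reach error $40\varepsilon$, since $\varepsilon$ can then be rescaled. Let $D=d\ln(4B/\varepsilon)\ge d$.

*First stage.* Start from the uniform density, with $\eta=\ln2$ and $T=D/(r\varepsilon)$. When the current density has mean $\mu$ and covariance $\Sigma$, the server broadcasts the $2d$ points

$$z=\mu\pm\tfrac1{16}\Sigma^{1/2}e_i,\qquad i=1,\dots,d,$$

where the $e_i$ are the coordinate vectors. By Lemma 1, every half-space whose boundary contains $z$ has mass at least $1/e-1/16>0$. Hence these points are interior to $\Theta$.

Worker $m$ runs one timer of rate $f_m(z)/(2d)$ for each $z$. The earliest timer triggers an upload of the index of $z$ and of the vector (4) evaluated at $z$. The server applies (5) with exponent one and with $z$ in place of $\theta^k$.

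Let $\bar F(t)$ be the average of $F$ over the $2d$ points in force at time $t$. The relations (13) hold with this average in place of $F(\theta^k)$. Lemma 2(a) bounds each normalizing constant by $e^{-\eta/3}$. The proof of Theorem 1, with $\kappa=3$ and $Q$ from Corollary 1(a), therefore gives

$$\mathbb EU=\mathbb E\int_0^T\bar F(t)\,dt\le3\big(Tr\varepsilon+D/\ln2\big)\le8D.\tag{17}$$

The server now picks a uniform time in $[0,T]$. Let $\pi\propto e^{-V}\mathbf 1_\Theta$ be the density in force at that time, where $V\ge0$ is $\eta$ times the sum of the cuts received so far. Let $\mu$ and $\Sigma$ be its mean and covariance, and let $P$ be the convex hull of its $2d$ points.

By (17), $\mathbb E\bar F\le8r\varepsilon$. By (13), $\mathbb EV(\theta^*)\le\eta TF^*\le D$. Markov's inequality and convexity show that, with probability at least $19/20$,

$$F\le640\,dr\varepsilon\ \text{ on }P,\qquad V(\theta^*)\le40D.\tag{18}$$

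*Location of the minimizer.* We show that (18) implies

$$\|\theta^*-\mu\|_{\Sigma^{-1}}\le656D.\tag{19}$$

Let $\lambda=1/(164D)$ and $h(\theta)=(1-\lambda)\theta+\lambda\theta^*$. Since $V$ is convex and nonnegative, $V(h(\theta))\le V(\theta)+40\lambda D$. Thus every measurable $E\subseteq\Theta$ satisfies

$$\pi(h(E))\ge(1-\lambda)^de^{-40\lambda D}\pi(E)\ge\tfrac34\pi(E).$$

Fix $v$ with $v^\top\Sigma v=1$, and take $E=\{\theta\in\Theta:v^\top(\theta-\mu)\ge-2\}$. Chebyshev's inequality gives $\pi(E)\ge3/4$, so $\pi(h(E))\ge9/16$. It also gives $\pi\{v^\top(\theta-\mu)>2\}\le1/4$. Hence some $\theta\in E$ has $v^\top(h(\theta)-\mu)\le2$. This forces $\lambda v^\top(\theta^*-\mu)\le4$, and (19) follows by maximizing over $v$.

*Second stage.* Run OL from the uniform density on

$$\Theta'=\Theta\cap\{\theta:\|\theta-\mu\|_{\Sigma^{-1}}\le656D\}.$$

On the event (18), this set contains $\theta^*$ and $P$. The set $P$ contains the ball of radius $1/(16\sqrt d)$ about $\mu$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. Let $Q$ be uniform on $(1-\gamma)\theta^*+\gamma P$ with $\gamma=1/(2560\,dr)$. By (18) and a comparison of volumes, (15) holds with

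$$D'=d\ln\big(3\cdot10^7\,d^{3/2}rD\big).$$

Use the parameters of Corollary 1 with $D'$, and abort if this stage exceeds $3200D'r^q$ uploads. Given (18), an abort has probability at most $1/40$, and so does an error above $40\varepsilon$ in the unaborted run. The total failure probability is at most $1/10$.

The expected number of uploads is $O(D+D'r^q)$. With $y=\ln(4B/\varepsilon)$, we have $D'=O(d\ln(2dr))+d\ln y$. The inequality $x\ln y\le y+x\ln x$, applied with $x=r^q$, completes the proof. ∎

### B. Lower bounds

An *ordered protocol* runs for an almost surely finite number of rounds and then outputs a point of $\Theta$. In each round the server broadcasts an arbitrary message. Each worker selects a timer in $[0,\infty]$ as an arbitrary function of its own loss, the entire public history and the random seeds. The earliest worker uploads an arbitrary message, with ties broken by index. Its identity and timer become public. If all timers are infinite, the round is silent and costs nothing.

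A worker may thus upload its whole dataset, and both timing and silence may carry information. The model includes OL. It also includes OG [1] and the censoring method LAG-WK [3], with one round used for each transmission.

*Lemma 3:* Suppose each worker's loss is either known or determined by one private bit. For fixed seeds, any ordered protocol can be simulated by reading these bits one at a time. Before each read, the simulation designates a value such that, if the bit has that value, its worker is the one that uploads in the current round.

*Proof:* In a given round, an unread worker has two candidate timers, one for each value of its bit. Every other worker has one. Select the least candidate, ordering by time and then by worker index.

If this candidate is infinite, the round is silent. If its worker's loss is known, that worker uploads and the message can be computed. Otherwise, designate the bit value that produces the candidate, and read the bit. If it matches, the candidate is the true minimum and the worker uploads. If it does not, discard the candidate and repeat the selection. ∎

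*Theorem 3:* Let $p\in\{1,2\}$, $\Gamma\ge0$, $\varepsilon>0$ and $\Theta=[-1,1]^d$. Consider instances with $F^*\le\Gamma$ and $F\le1152(\Gamma+\varepsilon)$, in which each $f_m$ is zero or has the form $w|\theta_j-b_m|^p$ with $w>0$ and $b_m=\pm1$. Suppose an ordered protocol reaches error $\varepsilon$ with probability at least $9/10$ on all these instances. Then on one of them

$$\mathbb EU\ge c\min\{M,\ d\,r^q\},$$

where $c>0$ is a universal constant.

*Proof:* Put

$$d'=\min\{d,M\},\quad n_0=\max\Big\{1,\Big\lfloor\frac{(\Gamma/(2\varepsilon))^{q}}{144}\Big\rfloor\Big\},\quad n=\min\{n_0,\lfloor M/d'\rfloor\}.$$

Then $d'n\ge\min\{M/2,dn_0\}=\Omega(\min\{M,dr^q\})$.

Assign $n$ workers to each of the first $d'$ coordinates, with independent uniform signs $b_m$. All other losses are zero, and we ignore the other coordinates. Choose $w$ so that

$$wd'n=2\varepsilon(12\sqrt n)^p.\tag{20}$$

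If $n=1$, then $F^*=0$. If $n>1$, then $F^*\le F(0)=wd'n\le\Gamma$. In both cases $F\le4wd'n\le1152(\Gamma+\varepsilon)$, so the instances are admissible.

Let $s_j$ be the sum of the signs assigned to coordinate $j$. Then

$$F(\theta)-F^*=\begin{cases}w(\|s\|_1-\theta^\top s),&p=1,\\ (w/n)\,\|n\theta-s\|^2,&p=2.\end{cases}\tag{21}$$

Suppose $\mathbb EU\le d'n/41472$, where the expectation includes the signs. Run the simulation of Lemma 3. Each read matches its designated value with conditional probability $1/2$, so the expected number of reads is at most $2\,\mathbb EU$.

Write $s=a+v$, where $a$ sums the signs that were read and $v$ sums the rest. The increments of $a$ are martingale differences of norm one, so $\mathbb E\|a\|^2\le2\,\mathbb EU$. With $\Lambda=d'\sqrt n$, Markov's inequality gives

$$\mathbb P(\|a\|_1>\Lambda/36)\le\frac{1296\,d'\,\mathbb E\|a\|^2}{\Lambda^2}\le\frac1{16}.$$

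Khintchine's inequality, in the form $\mathbb E|s_j|\ge\sqrt{n/2}$ [20], gives $\mathbb E\|s\|_1\ge\Lambda/\sqrt2$. Also $\mathbb E\|s\|_1^2\le\Lambda^2$. The Paley–Zygmund inequality yields $\mathbb P(\|s\|_1\ge\Lambda/6)\ge9/32$. Hence the event

$$\mathcal E=\{\|v\|_1-2\|a\|_1\ge\Lambda/12\}$$

has probability at least $7/32$.

Condition on the seeds and the reads. This fixes $a$ and $\hat\theta$, and the unread signs remain independent and uniform. The map $v\mapsto-v$ therefore preserves both the law of $v$ and the event $\mathcal E$. On $\mathcal E$, at least one member of each pair $\pm v$ makes the error large:

- For $p=1$, take the member with $\hat\theta^\top v\le0$. Then (21) is at least $w\Lambda/12$.
- For $p=2$, take the member with $(n\hat\theta-a)^\top v\le0$. Then (21) is at least $(w/n)\|v\|^2\ge wd'/144$.

By (20), each of these bounds equals $2\varepsilon$. The protocol thus fails with probability at least $7/64>1/10$, a contradiction. ∎

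On these instances $B=O(r\varepsilon)$. So for $M\ge dr^q$, Corollary 1 with Markov's inequality matches Theorem 3 within a factor $O(\ln 2r)$. For arbitrarily larger $B$, Theorem 2 matches it within a factor $O(\ln 2dr)$, apart from the additive term $d\ln(2B/\varepsilon)$.

The last theorem shows that neither ordering nor randomness suffices alone. In a *polling protocol*, the server chooses each speaker from past uploads and its own randomness, and every reply counts as an upload.

*Theorem 4:* Let $d=1$ and $\Theta=[-1,1]$.

(a) Let $\Gamma>0$. Suppose a deterministic ordered protocol has error less than $\Gamma/4$ on all instances $f_m=(\Gamma/M)(\theta-b_m)^2$ with $b_m=\pm1$. Then it makes more than $M/2$ uploads on one of them. These instances have $F^*\le\Gamma$.

(b) Consider instances in which at most one worker has a nonzero loss, equal to $4\varepsilon(\theta-b)^2$ with $b=\pm1$. Suppose a randomized polling protocol reaches error $\varepsilon$ with probability at least $9/10$ on all of them. Then $\mathbb EU\ge4M/5$ on one of them. These instances have $F^*=0$.

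*Proof:* (a) In Lemma 3, answer every read with its designated value, so that there are at most $U$ reads. If $U\le M/2$, set the unread signs either all to $+1$ or all to $-1$. The two instances give the same output, and their minimizers are at least one apart. Since $F(\theta)-F^*=\Gamma(\theta-\theta^*)^2$, the error is at least $\Gamma/4$ on one of them.

(b) Let $\bar U$ be the expected number of polls on the zero instance. Some worker is polled there with probability at most $\bar U/M$. Give that worker the nonzero loss. For seeds under which it is not polled, the output is the same for both values of $b$, and its error is at least $4\varepsilon$ for one of them. Hence $1-\bar U/M\le2/10$. ∎

With $\varepsilon=\Gamma/5$ in part (a), OL needs only $O(1)$ expected uploads on both families.

## IV. Results for Linear Regression

The experiments of [1] use $\mathcal L_m(\theta)=\|y_m-X_m\theta\|^2$ on $\mathbb R^d$. For this loss OL has a closed form. The results of this section are analytical.

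Whether $c_m$ is zero or the local minimum, $f_m=\|e_m(\theta)\|^2$ for an affine map $e_m$. With $a=u^k/2$,

$$1+a^\top(\theta-\theta^k)=\frac{e_m(\theta^k)^\top e_m(\theta)}{\|e_m(\theta^k)\|^2}.$$

By Cauchy–Schwarz, (6) remains true when the positive part is removed from (5). A Gaussian density then stays Gaussian. With $\eta=1/2$, the update is a recursive least squares step costing $O(d^2)$ operations:

$$\theta^{k+1}=\theta^k-\frac{\Sigma_ka}{1+v},\qquad\Sigma_{k+1}=\Sigma_k-\frac{\Sigma_kaa^\top\Sigma_k}{1+v},\qquad v=a^\top\Sigma_ka.\tag{22}$$

Its normalizing constant is $(1+v)^{-1/2}e^{-1/(2+2v)}$. This is at most $e^{-1/2}$, because $\ln(1+v)\ge v/(1+v)$. Theorem 1 therefore holds with $\eta=1/2$ and $\kappa=1$.

Let $A=\sum_mX_m^\top X_m$ and $\pi_1=\mathcal N(0,\sigma^2I)$. Substituting $Q=\mathcal N(\theta^*,(\sigma^{-2}I+TA)^{-1})$ into (12) gives

$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\frac JT,\qquad\mathbb EU\le J+TF^*,\tag{23}$$

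where $J=\|\theta^*\|^2/\sigma^2+\ln\det(I+\sigma^2TA)$. No knowledge of $F^*$ is used.

To see the effect of similar data, let each $X_m$ have $N$ rows and rank $d$. Let the labels follow one common linear model with independent zero-mean noise of variance $\varsigma^2$, and let $c_m$ be the local minimum. The expected global and local minima are $(MN-d)\varsigma^2$ and $(N-d)\varsigma^2$, so $\mathbb EF^*=(M-1)d\varsigma^2$.

Choose $T$ so that $\mathbb EJ/T=\delta MN\varsigma^2$. The expected excess loss per sample is then at most $\delta\varsigma^2$, and (23) gives

$$\mathbb EU\le\Big(1+\frac d{\delta N}\Big)\mathbb EJ.$$

Once $N\ge d/\delta$, the whole network makes at most $2\,\mathbb EJ$ uploads in expectation.

## V. Conclusion

For convex losses and sufficiently many workers, the worst-case upload cost of ordered transmissions is $d(1+\Gamma/\varepsilon)^2$ up to logarithmic factors. For losses with a convex square root it is $d(1+\Gamma/\varepsilon)$. Random timers driven by the local losses attain these orders, while deterministic ordering and polling can require a constant fraction of all workers to transmit. The results assume an ideal ordering channel, count vectors rather than bits, and do not cover nonconvex losses. It remains open whether the factor $\ln(2dr)$ in (3) can be removed, and whether the same upload bounds are possible with only $\tilde O(d)$ broadcasts.
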